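# Locally Private Decentralized DR-Submodular Maximization: Tight Error Bounds and a Threshold at 1 − 1/e

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well $n$ nodes can maximize the average of their monotone DR-submodular functions over a compact convex set $\mathcal C\subseteq[0,1]^d$ when their entire communication must be differentially private. We assume that function values and partial derivatives lie in $[0,1]$ and that the privacy parameter satisfies $\varepsilon\le1$. Let $\Phi=\max_{x\in\mathcal C}\sum_j\sqrt{x_j}$. We show that ratio $1-1/e$ is attainable with additive error $O(\Phi/(\varepsilon\sqrt n))$. A projection-free gradient tracking method attains this error up to logarithmic factors under $(\varepsilon,\delta)$-privacy. A second method removes the logarithms, is purely private, and broadcasts only $n$ bits, given public randomness.

We then prove two lower bounds that allow unlimited interaction and computation, for $\delta$ at most a small constant times $1/n$. First, for every matroid whose $\Phi$ exceeds a sufficiently large constant times its rank, our error is optimal up to a constant factor, even for smaller constant ratios. For choosing $k$ of $d$ items with $d/k$ large, the optimal error is therefore $\Theta(\min\{1,\sqrt{kd}/(\varepsilon\sqrt n)\})$. Second, any constant ratio above $1-1/e$ with small additive error requires $2^{\Omega(d)}$ nodes in the worst case. Thus, under local privacy, $1-1/e$ is an information-theoretic threshold.

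## 1 Introduction

Objectives with diminishing returns arise in recommendation, facility location and data summarization, usually as averages over many users. When each user keeps their own data, we obtain the decentralized problem

$$\max_{x\in\mathcal C}\ F(x):=\frac1n\sum_{i=1}^nF_i(x),\tag{1}$$

where only node $i$ of a network knows the monotone DR-submodular function $F_i$. Mokhtari et al. (2018) obtained ratio $1-1/e$ for (1). Xie et al. (2019) used gradient tracking to reduce the additive error after $T$ rounds from $O(1/\sqrt T)$ to $O(1/T)$.

A main reason to decentralize is that users do not trust a center with their data. Yet exchanged gradients can reveal that data: for a coverage function, the gradient at the origin lists the items that the user likes. We therefore ask what can be achieved when the messages themselves must be private. Our contributions are as follows, under the normalization of Assumption 1 and for $\varepsilon\le1$.

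- **Private gradient tracking.** Along a monotone trajectory, a suitably weighted total variation of a node's gradient is bounded by the node's value. So all $T$ gradients can be tracked at a privacy cost polylogarithmic in $T$. This gives a Frank-Wolfe method with ratio $1-1/e$ and error $\tilde O(\Phi/(\varepsilon\sqrt n))+d/T$ for $T\ge d$ (Theorem 1).
- **The optimal error.** A purely private method has error $O(\Phi/(\varepsilon\sqrt n))$ (Theorem 2). We prove a matching lower bound, at every constant ratio, for each matroid whose $\Phi$ is at least a large constant times its rank (Theorem 3).
- **The optimal ratio.** Exceeding $1-1/e$ by a constant requires exponentially many nodes, already under a cardinality constraint (Theorem 4).

The lower bounds require $\delta\le c/n$ for a small constant $c$. They place no limit on rounds, message length or computation.

**Table 1.** Choosing $k$ of $d$ items, with monotone submodular utilities in $[0,1]$.

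| Method or bound | Trusted center | Ratio | Additive error |
|---|---|---|---|
| Exponential mechanism (Gupta et al., 2010) | yes | $1$ | $O(k\log d/(\varepsilon n))$ |
| Private greedy (Gupta et al., 2010) | yes | $1-1/e$ | $\tilde O(k/(\varepsilon n))$ |
| Greedy with Gaussian noise and standard composition | no | $1-1/e$ | $\tilde O(k^{3/2}\sqrt d/(\varepsilon\sqrt n))$ |
| Theorem 2 | no | $1-1/e$ | $O(\sqrt{kd}/(\varepsilon\sqrt n))$ |
| Theorem 3, for large $d/k$ | no | any constant | $\Omega(\min\{1,\sqrt{kd}/(\varepsilon\sqrt n)\})$ |
| Theorem 4, for suitable $d=\Theta_\eta(k)$ and $n\le2^{k/2}$ | no | $1-1/e+\eta$ | at least $\eta/2$ |

**Notation.** Vector inequalities are coordinatewise, $\|\cdot\|$ is the Euclidean norm, and $x(S)=\sum_{j\in S}x_j$. We write $x^*$ for a maximizer of (1) and $\mathrm{OPT}=F(x^*)$. The notation $\tilde O$ hides logarithmic factors, including those in $1/\delta$.

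## 2 Related Work

**Decentralized submodular maximization.** The methods of Mokhtari et al. (2018) and Xie et al. (2019) descend from continuous greedy (Calinescu et al., 2011; Bian et al., 2017). Wan et al. (2026) give recent online results. These works provide no privacy guarantee. Private gradient tracking has been studied for other objectives; see, for example, Maithripala et al. (2026).

**Private submodular maximization.** Gupta et al. (2010) initiated this subject with a trusted center, and introduced the idea of charging a user's privacy loss to the value that the user gains. Later work treats matroids and pure privacy (Chaturvedi et al., 2021; Ghazi et al., 2024) and knapsacks (Zadicario and Milo, 2026). Wang et al. (2024) study noisy greedy methods in a federated setting. To our knowledge, neither the optimal error nor the optimal ratio was known in the local model.

**Techniques.** Our first method uses tree aggregation (Dwork et al., 2010; Chan et al., 2011). Asi et al. (2021) used trees of gradient differences in private Frank-Wolfe methods, and our pathwise privacy accounting is in the spirit of Feldman and Zrnic (2021). Our second method uses the non-oblivious gradient of Zhang et al. (2022), the square-root regularizer known from semi-bandits (Audibert et al., 2014), and a one-bit form of the randomizer of Duchi et al. (2018). The new ingredient in both is to scale coordinate $j$ by about $\sqrt{x_j}$, which makes the sensitivity independent of the dimension.

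Our testing lemma is related to lower bounds for private selection (Ullman, 2018) and for fully interactive protocols (Duchi and Rogers, 2019; Joseph et al., 2019). Dobzinski and Vondrák (2013) introduced submodular functions with exponentially many peaks and obtained a gap of $3/4$. Lemma 6 constructs such functions with gap $1-1/e$.

## 3 Preliminaries

### 3.1 DR-submodular functions

Let $\mathcal X=[0,1]^d$. A continuously differentiable $G:\mathcal X\to\mathbb R$ is *monotone DR-submodular* if $\nabla G(x)\ge\nabla G(y)\ge0$ whenever $x\le y$. Such a function is concave along nonnegative directions, so

$$\langle\nabla G(y),y-x\rangle\le G(y)-G(x)\le\langle\nabla G(x),y-x\rangle\qquad(x\le y).\tag2$$

Applying (2) to $x$ and the coordinatewise maximum $x\vee y$ gives

$$\langle\nabla G(x),y\rangle\ge G(y)-G(x)\qquad(x,y\in\mathcal X).\tag3$$

Let $\mathcal F$ be the class of these functions whose values and partial derivatives lie in $[0,1]$. It contains the multilinear extension of every monotone submodular $f:2^{[d]}\to[0,1]$.

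Swap rounding turns a point $x$ of a matroid polytope into a random independent set without looking at $f$. The expected value of that set is at least the multilinear extension at $x$ (Chekuri et al., 2010). Our upper bounds therefore also apply to set functions under matroid constraints.

### 3.2 Locally private protocols

A protocol produces a finite *transcript* $\Pi$ of public coins and messages. The transcript so far determines the next speaker. The distribution of the next message depends only on that transcript and the speaker's function. Private memory adds no power, because a node can resample its coins conditionally on its earlier messages. The output $\hat x\in\mathcal C$ is a function of $\Pi$.

**Definition 1.** A protocol is *$(\varepsilon,\delta)$-locally private* if, for any two inputs that differ at one node, the transcripts $\Pi,\Pi'$ satisfy $\Pr[\Pi\in E]\le e^\varepsilon\Pr[\Pi'\in E]+\delta$ for every event $E$.

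Our lower bounds hold in this broadcast model, and hence on every network. Our algorithms run on any fixed connected network of diameter $\Delta$. There, a broadcast takes at most $\Delta$ rounds, and exact averaging along a fixed breadth-first tree takes at most $2\Delta$ rounds. Ties are broken by a common rule, so all nodes hold the same iterates.

## 4 Private Decentralized Methods

### 4.1 Private gradient tracking Frank-Wolfe

The first method measures a coordinate more accurately as the solution invests more in it. Between changes of accuracy, nodes release only gradient differences. For $T\ge\max\{d,2\}$, set

$$B=\lceil\log_2T\rceil+2,\qquad\sigma=\frac{4\sqrt{B\ln(1/\delta)}}{\varepsilon},\qquad\lambda=\sigma\sqrt{\frac{2B\ln(2T^4)}n}.$$

**Algorithm 1.** Set $x^{(0)}=0$. For $t=0,\dots,T-1$:

1. For each coordinate $j$, let $w_j^{(t)}$ be the largest of the numbers $1/T,2/T,4/T,\dots$ that is at most $x_j^{(t)}+1/T$. Let $s$ be the first iteration with $w_j^{(s)}=w_j^{(t)}$.
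   - If $t>s$, set $t^-=t-2^\nu$, where $2^\nu$ is the largest power of two dividing $t-s$. Note that $t^-$ depends on $j$.
   - If $t=s$, coordinate $j$ *restarts*, and terms indexed by $t^-$ below are zero.
2. Node $i$ releases $z_i^{(t)}=m^{(t)}(F_i)+\sigma\xi_i^{(t)}$, with fresh noise $\xi_i^{(t)}\sim N(0,I_d)$ and
$$m_j^{(t)}(G)=\sqrt{w_j^{(t)}}\,\big(\partial_jG(x^{(t)})-\partial_jG(x^{(t^-)})\big).$$
3. The nodes average these vectors and update the tracker:
$$g_j^{(t)}=g_j^{(t^-)}+\frac1{n\sqrt{w_j^{(t)}}}\sum_iz_{ij}^{(t)}.$$
4. They choose $v^{(t)}\in\arg\max_{v\in\mathcal C}\sum_j\big(g_j^{(t)}+\lambda/\sqrt{w_j^{(t)}}\big)v_j$ and set $x^{(t+1)}=x^{(t)}+v^{(t)}/T$.

The output is $x^{(T)}$, which is an average of points of $\mathcal C$.

### 4.2 A one-bit method

The second method uses the non-oblivious gradient

$$\Gamma_i(x)=\int_0^1e^{z-1}\nabla F_i(zx)\,dz.$$

Coordinates that vanish on all of $\mathcal C$ are fixed at zero and ignored. Set $\alpha=\varepsilon/(64\sqrt n)$.

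**Algorithm 2.** For $t=0,\dots,n-1$:

1. Let $x^{(t)}$ maximize $\Lambda_t(x)=\sum_{s<t}\langle g^{(s)},x\rangle+\frac2\alpha\sum_j\sqrt{x_j}$ over $\mathcal C$. Its coordinates are positive, because the square root has infinite slope at zero.
2. Draw publicly a uniform node $i_t$ and a vector $\xi\sim N(0,I_d)$. If this is the $l$-th time that this node is drawn, set $a=\varepsilon/(3\cdot2^l)$ and $V_t=\pi/(2a^2)$.
3. Node $i_t$ computes $m_j=\sqrt{x_j^{(t)}}\,\Gamma_{i_t}(x^{(t)})_j$. It broadcasts a bit $b\in\{-1,1\}$ with mean $a\|m\|\operatorname{sign}\langle\xi,m\rangle$.
4. All nodes set $Y=\sqrt{\pi/2}\,b\xi/a$ and $g_j^{(t)}=Z_j/\sqrt{x_j^{(t)}}$, where
$$Z_j=\begin{cases}\min\{Y_j,\frac1{4\alpha}\}+\alpha V_t&\text{if }\alpha^2V_t\le\frac14,\\[2pt]\frac1{2\alpha}&\text{otherwise.}\end{cases}$$

The output $\hat x$ is one of $x^{(0)},\dots,x^{(n-1)}$, chosen uniformly with public coins.

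## 5 Analysis

All proofs are in Appendix A. We treat gradients, the integrals $\Gamma_i$ and the optimization steps as exact.

**Assumption 1.** Every $F_i$ belongs to $\mathcal F$, the set $\mathcal C\subseteq\mathcal X$ is nonempty, compact and convex, and $0<\varepsilon\le1$.

### 5.1 Analysis of Algorithm 1

The first lemma bounds everything that a node releases during a run.

**Lemma 1.** For every trajectory of Algorithm 1 and every $G\in\mathcal F$, we have $\sum_{t<T}\|m^{(t)}(G)\|^2\le2B$.

**Lemma 2.** With probability at least $1-1/T$, we have $|g_j^{(t)}-\partial_jF(x^{(t)})|\le\lambda/\sqrt{w_j^{(t)}}$ for all $j$ and $t$.

**Theorem 1.** Under Assumption 1, for $0<\delta\le1/e$ and $T\ge\max\{d,2\}$, Algorithm 1 is $(\varepsilon,\delta)$-locally private. With probability at least $1-1/T$,

$$F(x^{(T)})\ge\Big(1-\frac1e\Big)\mathrm{OPT}-8\lambda\Phi-\frac dT,\qquad\text{where }\lambda=O\Big(\frac{\log^{3/2}T\,\sqrt{\log(1/\delta)}}{\varepsilon\sqrt n}\Big).$$

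If $F$ is $L$-smooth and $\|v\|\le R$ on $\mathcal C$, the term $d/T$ can be replaced by $LR^2/T$. Each node uses $T$ gradients and $T$ linear maximizations, and the network uses at most $2\Delta T$ rounds.

### 5.2 Analysis of Algorithm 2

**Lemma 3.** In each iteration of Algorithm 2, $\|m\|\le1$. Conditionally on the past and on $i_t$, every $j$ satisfies

$$Z_j\le\frac1{2\alpha},\qquad m_j\le\mathbb EZ_j\le m_j+2\alpha V_t,\qquad\mathbb EZ_j^2\le3V_t.$$

**Theorem 2.** Under Assumption 1, Algorithm 2 is $(\varepsilon,0)$-locally private, broadcasts $n$ bits, and satisfies

$$\mathbb EF(\hat x)\ge\Big(1-\frac1e\Big)\mathrm{OPT}-\frac{300\,\Phi}{\varepsilon\sqrt n}.$$

### 5.3 A matching lower bound for matroids

The next lemma limits what any amount of interaction can reveal.

**Lemma 4.** Consider an $(\varepsilon,\delta)$-locally private protocol with $\varepsilon\le1$, whose inputs are i.i.d. with finite support.

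(a) Let $G$ be an independent copy of an input, and let $\phi$ take values in $[0,1]$. Then

$$\mathbb E\phi(F_i,\Pi)\le e\,\mathbb E\phi(G,\Pi)+\delta\Pr[\phi(G,\cdot)\not\equiv0].$$

(b) Let $0<\beta\le1/4$, and fix functions $G_z$ for $z\in\{0,1\}^m$. Suppose each input is drawn from a fixed distribution with probability $1-p$. Otherwise it equals $G_z$, where $z$ has independent Bernoulli$(\beta)$ coordinates. Let $P_0$ be the law of $\Pi$, and let $P_j$ be its law when $z_j$ is instead Bernoulli$(1-\beta)$ at every node. If $4p\varepsilon\sqrt n\le\beta^2\sqrt m$ and $8n\delta\le\beta^3$, then

$$\frac1m\sum_{j=1}^m\mathrm{TV}(P_0,P_j)\le\beta.$$

We apply it to blocks extracted from the matroid.

**Lemma 5.** Let $\mathcal C$ be the independence polytope of a matroid of rank $k\ge1$. Let $0<\beta<1$, and suppose $\Phi\ge2k/\sqrt\beta$. There are disjoint sets $E_b\subseteq[d]$ of sizes $m_b\ge1/\beta$ such that, with $\Psi=\sum_b\sqrt{m_b}$:

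(a) $\Psi\ge\Phi/4$;

(b) $\sum_b\sqrt{m_b}\,x(E_b)\le8\Psi$ for all $x\in\mathcal C$;

(c) the vector equal to $1/m_b$ on each $E_b$, and zero elsewhere, lies in $\mathcal C$.

**Theorem 3.** For every $\gamma\in(0,1]$ there are $c,K>0$ with the following property. Let $\mathcal C$ be the independence polytope of any matroid of rank $k\ge1$ with $\Phi\ge Kk$. Let $\varepsilon\le1$ and $\delta\le c/n$. Every $(\varepsilon,\delta)$-locally private protocol has an input on which

$$\mathbb EF(\hat x)\le\gamma\,\mathrm{OPT}-c\min\Big\{1,\frac\Phi{\varepsilon\sqrt n}\Big\}.$$

The input consists of multilinear extensions of coverage functions $S\mapsto\mathbf 1[S\cap A_i\ne\emptyset]$.

Together, Theorems 2 and 3 determine the optimal error.

**Corollary 1.** Fix $\gamma\in(0,1-1/e]$. Under the conditions of Theorem 3, the smallest worst-case additive error at ratio $\gamma$ is $\Theta_\gamma(\min\{1,\Phi/(\varepsilon\sqrt n)\})$, for both fractional and set-valued outputs.

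A cardinality constraint has $\Phi=\sqrt{kd}$. A partition matroid that allows $k_l$ of the $d_l$ items in part $l$ has $\Phi=\sum_l\sqrt{k_ld_l}$. Some condition such as $\Phi\ge Kk$ is necessary: if every set is independent, then $\Phi=k$ and the error is zero.

### 5.4 The threshold at 1 − 1/e

We hide the optimum among exponentially many candidates, each of which is a peak for a small fraction of the nodes.

**Lemma 6.** For every $\theta\in(0,1/8)$ there are integers $q,N$ such that the following holds for all large $k$, with $d=qk$ and $\mathcal C=\{x\in\mathcal X:x([d])\le k\}$. There are a family $\mathcal S$ of $2^k$ sets of size $k$ and, for each $\mathcal A\subseteq\mathcal S$, a function $G_{\mathcal A}\in\mathcal F$ such that:

(a) for $x\in\mathcal C$, the list $\mathcal L(x)=\{S\in\mathcal S:x(S)\ge\theta k\}$ has at most $N$ members;

(b) $G_{\mathcal A}(\mathbf 1_S)\ge1-4\theta$ for all $S\in\mathcal A$;

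(c) $G_{\mathcal A}(x)\le1-1/e+\theta$ whenever $x\in\mathcal C$ and $\mathcal L(x)\cap\mathcal A=\emptyset$.

**Theorem 4.** For every $\eta\in(0,1/e)$ there are an integer $q$ and a constant $c>0$ such that the following holds for all large $k$. Let $d=qk$ and $\mathcal C=\{x\in\mathcal X:x([d])\le k\}$. Let $n\le2^{k/2}$, $\varepsilon\le1$ and $\delta\le c/n$. Every $(\varepsilon,\delta)$-locally private protocol has an input from $\mathcal F$ on which

$$\mathbb EF(\hat x)\le\Big(1-\frac1e+\eta\Big)\mathrm{OPT}-\frac\eta2.$$

The same holds for monotone submodular set functions with values in $[0,1]$, when the output is a set of size at most $k$.

For set functions, a trusted center with unlimited computation reaches ratio $1$ and any fixed additive error with $O(k\log d/\varepsilon)$ users (Gupta et al., 2010). The barrier in Theorem 4 is therefore caused by the absence of trust.

## 6 Conclusion

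Under local privacy with $\varepsilon\le1$ and small $\delta$, the best constant ratio attainable with subexponentially many nodes is $1-1/e$. At that ratio, $\Phi$ determines the optimal error for every matroid with sufficiently large $\Phi/k$. We leave open the optimal number of rounds, the regime $\varepsilon>1$, and whether the threshold already holds for coverage functions.

## A Proofs

In A.1–A.3 we write $y_j^{(t)}=x_j^{(t)}+1/T$. Then $w_j^{(t)}\le y_j^{(t)}<2w_j^{(t)}$ and $y_j^{(t)}\le y_j^{(t+1)}\le2y_j^{(t)}$.

### A.1 Proof of Lemma 1

*Proof.* Let $D_j^{(u)}=\partial_jG(x^{(u)})-\partial_jG(x^{(u+1)})$ for $u<T$, and let $D_j^{(T)}=\partial_jG(x^{(T)})$. These numbers are nonnegative. Put $A_j=\sum_{u=0}^Ty_j^{(u)}D_j^{(u)}$. Summation by parts and (2) give

$$\sum_jA_j=\langle\nabla G(0),y^{(0)}\rangle+\sum_{u=1}^T\langle\nabla G(x^{(u)}),x^{(u)}-x^{(u-1)}\rangle\le\frac dT+G(x^{(T)})-G(0)\le2.\tag4$$

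Fix $j$. The weights at its restarts are distinct powers of two divided by $T$. Hence the weights of restarts up to time $u$ sum to at most $2y_j^{(u)}$. Since partial derivatives lie in $[0,1]$,

$$\sum_{\text{restarts }s}m_j^{(s)}(G)^2\le\sum_{\text{restarts }s}w_j^{(s)}\sum_{u\ge s}D_j^{(u)}\le2A_j.$$

At any other iteration $t$, the weight is constant on $[t^-,t]$, so

$$m_j^{(t)}(G)^2\le w_j^{(t)}\sum_{u=t^-}^{t-1}D_j^{(u)}\le\sum_{u=t^-}^{t-1}y_j^{(u)}D_j^{(u)}.$$

For a fixed $\nu$, the intervals $[t^-,t)$ are disjoint, so these iterations contribute at most $A_j$ in total. There are at most $B-2$ values of $\nu$. Thus coordinate $j$ contributes at most $BA_j$, and (4) finishes the proof. ∎

### A.2 Proof of Lemma 2

*Proof.* The variables $\zeta_j^{(u)}=n^{-1/2}\sum_i\xi_{ij}^{(u)}$ are independent standard Gaussians. Let $s\le t$ be the latest restart of coordinate $j$. The chain $t,t^-,(t^-)^-,\dots,s$ has at most $B$ members and is determined by $(s,t)$. The gradient differences telescope along it, so

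$$g_j^{(t)}-\partial_jF(x^{(t)})=\frac\sigma{\sqrt{nw_j^{(t)}}}\sum_{u\text{ in the chain}}\zeta_j^{(u)}.$$

For each fixed triple $(j,s,t)$, the sum exceeds $\sqrt{2B\ln(2T^4)}$ in absolute value with probability at most $T^{-4}$. There are at most $dT^2\le T^3$ triples. A union bound over all of them covers the adaptive choice of restarts. ∎

### A.3 Proof of Theorem 1

*Proof.* We begin with privacy. All network messages are functions of the vectors $z_i^{(t)}$, so it suffices to treat these vectors as the transcript. Replace $F_i$ by $F_i'$, and set

$$a^{(t)}=\big(m^{(t)}(F_i)-m^{(t)}(F_i')\big)/\sigma.$$

This vector is determined by the transcript before iteration $t$. Corresponding entries of $m^{(t)}(F_i)$ and $m^{(t)}(F_i')$ never have opposite signs. So Lemma 1 gives, on every trajectory,

$$\sum_t\|a^{(t)}\|^2\le\frac{4B}{\sigma^2}=\frac{\varepsilon^2}{4\ln(1/\delta)}=:\omega.$$

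Under input $F_i$, the log-likelihood ratio of the transcript is $W+\frac12\sum_t\|a^{(t)}\|^2$, where $W=\sum_t\langle a^{(t)},\xi_i^{(t)}\rangle$. The Gaussian exponential martingale gives $\mathbb Ee^{rW}\le e^{r^2\omega/2}$ for all $r$. Hence, except with probability $\delta$, the log-likelihood ratio is at most

$$\sqrt{2\omega\ln(1/\delta)}+\omega/2\le\varepsilon/\sqrt2+\varepsilon/8<\varepsilon.$$

This implies $(\varepsilon,\delta)$-privacy.

For accuracy, assume the event of Lemma 2. The choice of $v^{(t)}$ and (3) imply

$$\langle\nabla F(x^{(t)}),v^{(t)}\rangle+2\lambda\sum_j\frac{v_j^{(t)}}{\sqrt{w_j^{(t)}}}\ge\langle\nabla F(x^{(t)}),x^*\rangle\ge\mathrm{OPT}-F(x^{(t)}).$$

Let $r_t=\langle\nabla F(x^{(t)})-\nabla F(x^{(t+1)}),v^{(t)}\rangle/T\ge0$. By (2),

$$\mathrm{OPT}-F(x^{(t+1)})\le\Big(1-\frac1T\Big)\big(\mathrm{OPT}-F(x^{(t)})\big)+r_t+2\lambda\sum_j\frac{y_j^{(t+1)}-y_j^{(t)}}{\sqrt{w_j^{(t)}}}.\tag5$$

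Since $w_j^{(t)}\ge y_j^{(t+1)}/4$, each fraction in the last sum is at most $4\big(\sqrt{y_j^{(t+1)}}-\sqrt{y_j^{(t)}}\big)$. Their total over $j$ and $t$ is therefore at most $4\sum_j\sqrt{x_j^{(T)}}\le4\Phi$.

Each partial derivative decreases by at most one in total, and $v_j^{(t)}\le1$, so $\sum_tr_t\le d/T$. Under smoothness we also have $r_t\le LR^2/T^2$. Unrolling (5) and using $F(0)\ge0$ proves the claim. ∎

### A.4 Proof of Lemma 3

*Proof.* Write $x=x^{(t)}$ and $i=i_t$. The entries of $\Gamma_i(x)$ lie in $[0,1]$, so

$$\|m\|^2\le\langle\Gamma_i(x),x\rangle\le\int_0^1\langle\nabla F_i(zx),x\rangle\,dz=F_i(x)-F_i(0)\le1.$$

Since $\|m\|\,\mathbb E[\xi\operatorname{sign}\langle\xi,m\rangle]=\sqrt{2/\pi}\,m$, we have $\mathbb EY=m$. Also $\mathbb EY_j^2=V_t$.

Suppose $\alpha^2V_t\le1/4$. Then $Z_j\le1/(2\alpha)$. The inequality $(Y_j-\frac1{4\alpha})_+\le\alpha Y_j^2$ gives $m_j\le\mathbb EZ_j\le m_j+\alpha V_t$. Moreover, $\mathbb EZ_j^2\le2V_t+2\alpha^2V_t^2\le3V_t$.

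Otherwise $Z_j=1/(2\alpha)$. In this case $0\le m_j\le1\le Z_j\le2\alpha V_t$ and $Z_j^2\le V_t$. ∎

### A.5 Proof of Theorem 2

*Proof.* The $l$-th bit of a node takes each value with probability in $[\frac{1-a}2,\frac{1+a}2]$. Its log-likelihood ratio is thus at most $\ln\frac{1+a}{1-a}\le3a=\varepsilon2^{-l}$. Summing over $l\ge1$ proves privacy.

For accuracy, we first recall the inequality of Zhang et al. (2022). Applying (3) at $zx$ gives

$$\begin{aligned}\langle\Gamma_i(x),x^*-x\rangle&\ge\Big(1-\frac1e\Big)F_i(x^*)-\int_0^1\frac d{dz}\big[e^{z-1}F_i(zx)\big]dz\\&\ge\Big(1-\frac1e\Big)F_i(x^*)-F_i(x).\end{aligned}\tag6$$

Define $x^{(n)}$ by step 1 as well. Fix $t$, and write $x=x^{(t)}$, $x'=x^{(t+1)}$ and $u_j=\sqrt{x_j'}-\sqrt{x_j}$. First-order optimality of $x$ gives

$$\Lambda_t(x')\le\Lambda_t(x)-\sum_j\frac{u_j^2}{\alpha\sqrt{x_j}}.$$

Since $x_j'-x_j=2u_j\sqrt{x_j}+u_j^2$ and $Z_j\le1/(2\alpha)$, it follows that

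$$\Lambda_{t+1}(x')-\Lambda_t(x)-\langle g^{(t)},x\rangle\le\sum_j\Big(2Z_ju_j-\frac{u_j^2}{2\alpha\sqrt{x_j}}\Big)\le2\alpha\sum_jZ_j^2\sqrt{x_j}.$$

Sum over $t$, using $\Lambda_0(x^{(0)})=2\Phi/\alpha$ and $\Lambda_n(x^{(n)})\ge\sum_t\langle g^{(t)},x^*\rangle$. By Lemma 3,

$$\mathbb E\sum_t\langle g^{(t)},x^*-x^{(t)}\rangle\le\frac{2\Phi}\alpha+6\alpha\Phi\sum_t\mathbb EV_t.$$

Lemma 3 also shows that the conditional mean of the $t$-th summand on the left is at least $\langle\Gamma_{i_t}(x^{(t)}),x^*-x^{(t)}\rangle-2\alpha V_t\Phi$.

The number $l-1$ of earlier draws of $i_t$ is Binomial$(t,1/n)$. Hence $\mathbb E4^l=4(1+3/n)^t\le4e^3$, and $\mathbb EV_t\le1140/\varepsilon^2$. Finally, $i_t$ is uniform and independent of $x^{(t)}$, so (6) yields

$$\Big(1-\frac1e\Big)\mathrm{OPT}-\mathbb EF(\hat x)\le\frac{2\Phi}{\alpha n}+\frac{8\cdot1140\,\alpha\Phi}{\varepsilon^2}\le\frac{300\,\Phi}{\varepsilon\sqrt n}.\qquad∎$$

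### A.6 Proof of Lemma 4

*Proof.* Fix a value $G$ of $F_i$. Averaging Definition 1 over the other inputs and over the replacement at node $i$ shows the following: the law of $\Pi$ given $F_i=G$ and its unconditional law satisfy the $(\varepsilon,\delta)$ inequalities in both directions. Applying this to $\phi(G,\cdot)$ and averaging over $G$ proves (a).

For (b), group the conditional densities of the messages by speaker. The density of a transcript $\pi$ then has the form $\prod_iq_i(\pi,F_i)$. A common reference measure exists because there are finitely many inputs. Define

$$h_i(\pi,G)=\frac{q_i(\pi,G)}{\mathbb E_{G'}q_i(\pi,G')},$$

where $G'$ follows the input distribution of $P_0$. This is the density, relative to $P_0$, of the transcript given $F_i=G$.

Write $h_i=1+h_i'+h_i''$, where $1+h_i'$ is $h_i$ clipped to $[e^{-\varepsilon},e^\varepsilon]$. By the first paragraph, for every $G$ in the support,

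$$|h_i'|\le2\varepsilon,\qquad\mathbb E_{P_0}|h_i''(\Pi,G)|\le2\delta.\tag7$$

The likelihood ratio of $z$ under the $j$-th alternative is $1+\chi_j(z)$, where

$$\chi_j(z)=\frac{(1-2\beta)(z_j-\beta)}{\beta(1-\beta)}.$$

Under the Bernoulli$(\beta)$ product measure, the $\chi_j$ are orthogonal and have mean zero. They satisfy $\mathbb E\chi_j^2\le1/\beta$, $\mathbb E|\chi_j|\le2$ and $1+\chi_j\ge\beta$. The product form gives

$$\frac{dP_j}{dP_0}=\prod_i(1+U_{ij}),\qquad U_{ij}=p\,\mathbb E_z[h_i(\Pi,G_z)\chi_j(z)].$$

Each factor $1+U_{ij}$ is itself the likelihood ratio obtained by changing the input distribution at node $i$ only. Hence $\mathbb E_{P_0}U_{ij}=0$. The changed input distribution is pointwise at least $\beta$ times the original one, so $1+U_{ij}\ge\beta$. For $u\ge\beta-1$, we have $u-\ln(1+u)\le u^2/(1+u)\le\min\{u^2,|u|\}/\beta$. Therefore

$$\mathrm{KL}(P_0\|P_j)\le\frac1\beta\sum_i\mathbb E_{P_0}\min\{U_{ij}^2,|U_{ij}|\}.$$

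Split $U_{ij}=U_{ij}'+U_{ij}''$ according to $h_i'$ and $h_i''$. Bessel's inequality and (7) give

$$\sum_j(U_{ij}')^2\le\frac{4p^2\varepsilon^2}\beta,\qquad\mathbb E_{P_0}|U_{ij}''|\le4\delta.$$

Using $\min\{(u'+u'')^2,|u'+u''|\}\le4(u')^2+2|u''|$, we obtain

$$\frac1m\sum_j\mathrm{KL}(P_0\|P_j)\le\frac{16np^2\varepsilon^2}{\beta^2m}+\frac{8n\delta}\beta\le2\beta^2.$$

Pinsker's and Jensen's inequalities complete the proof. ∎

### A.7 Proof of Lemma 5

*Proof.* Delete loops, and let $x^\circ$ maximize $\sum_j\sqrt{x_j}$ over $\mathcal C$. Its coordinates are positive. With $c_j=1/\sqrt{x_j^\circ}$, first-order optimality gives

$$\langle c,x\rangle\le\langle c,x^\circ\rangle=\Phi\qquad(x\in\mathcal C).\tag8$$

By the greedy algorithm, the maximum of $\langle c,\cdot\rangle$ over $\mathcal C$ is $\int_0^\infty\operatorname{rank}\{j:c_j\ge t\}\,dt$. By (8), it also equals $\int_0^\infty x^\circ(\{j:c_j\ge t\})\,dt$, whose integrand is pointwise no larger. So each upper level set of $c$ has $x^\circ$-mass equal to its rank.

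It follows that, for each value $u$ taken by $x^\circ$, the set $\{j:x_j^\circ=u\}$ has positive integer mass. It therefore has at least $\lceil1/u\rceil$ elements. For each such $u\le\beta$, split this set into blocks with sizes between $\lceil1/u\rceil$ and $2\lceil1/u\rceil$. These blocks satisfy

$$1/u\le m_b\le4/u.$$

The left inequality gives $m_b\ge1/\beta$ and, since $\mathcal C$ is down-closed, part (c).

Elements outside the blocks contribute at most $k/\sqrt\beta\le\Phi/2$ to $\sum_j\sqrt{x_j^\circ}$. A block contributes $m_b\sqrt u\le2\sqrt{m_b}$. This proves (a).

Finally, $\sqrt{m_b}\le2c_j$ for $j\in E_b$. So (8) bounds the sum in (b) by $2\Phi\le8\Psi$. ∎

### A.8 Proof of Theorem 3

*Proof.* Set $\beta=\gamma/400$ and $K=2/\sqrt\beta$, and take the blocks of Lemma 5. Define

$$p_b=\sqrt{m_b}\,\min\Big\{\frac1\Psi,\frac{\beta^2}{4\varepsilon\sqrt n}\Big\},\qquad\bar p=\sum_bp_b.$$

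By Lemma 5,

$$\frac{\beta^2}{16}\min\Big\{1,\frac\Phi{\varepsilon\sqrt n}\Big\}\le\bar p\le1,\qquad\sum_bp_b\,x(E_b)\le8\bar p\quad(x\in\mathcal C).\tag9$$

Choose a uniform element $j_b\in E_b$ independently for each block, and let $J=\{j_b\}_b$. Given $J$, the nodes draw sets $A_i$ independently, as follows.

- With probability $1-\bar p$, the set is empty.
- With probability $p_b$, it is a random subset of $E_b$. It contains $j_b$ with probability $1-\beta$ and each other element with probability $\beta$, independently.

Let $F_i(x)=1-\prod_{j\in A_i}(1-x_j)$.

*The optimum is large.* Give weight $p_b$ to the elements of $E_b$. Let $r(S)$ be the largest weight of an independent subset of $S$. This weighted rank function is monotone and submodular. By Lemma 5(c), there is a random independent set $O$, drawn independently of $J$, with marginals $1/m_b$ on $E_b$ and zero elsewhere. Order the blocks, and write $J_{<b}=\{j_{b'}:b'<b\}$. Submodularity gives

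$$\bar p=\mathbb Er(O)\le\mathbb Er(J)+\sum_b\frac1{m_b}\sum_{j\in E_b}\mathbb E\big[r(J_{<b}\cup\{j\})-r(J_{<b})\big]=2\,\mathbb Er(J).$$

Evaluating $F$ at a heaviest independent subset of $J$ shows that $\mathbb E\,\mathrm{OPT}\ge(1-\beta)\bar p/2\ge\bar p/4$.

*The output is poor.* Assume $8n\delta\le\beta^3$. Fix a block $b$ and condition on the hidden elements of the other blocks. Lemma 4(b) applies with $p=p_b$ and $m=m_b$. Apply it first to the statistics $\hat x_j$ and then to $\hat x(E_b)/m_b$, all of which lie in $[0,1]$:

$$\mathbb E\hat x_{j_b}\le\mathbb E_{P_0}\frac{\hat x(E_b)}{m_b}+\beta\le\mathbb E\frac{\hat x(E_b)}{m_b}+2\beta\le\beta\,\mathbb E\hat x(E_b)+2\beta.$$

Now remove the conditioning. If $G$ is a fresh input drawn given $J$, a union bound and (9) yield

$$\mathbb EG(\hat x)\le\sum_bp_b\,\mathbb E\big[\beta\hat x(E_b)+\hat x_{j_b}\big]\le18\beta\bar p.$$

Lemma 4(a), applied given $J$, shows that $\mathbb EF(\hat x)\le18e\beta\bar p+\delta\bar p\le50\beta\bar p=\gamma\bar p/8$.

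Thus $\mathbb E[\gamma\,\mathrm{OPT}-F(\hat x)]\ge\gamma\bar p/8$, and some fixed input attains this bound. By (9), the theorem holds with $c=\min\{\beta^3/8,\gamma\beta^2/128\}$. The comparator was an independent set, so the bound also holds for the discrete problem. ∎

### A.9 Proof of Lemma 6

*Proof.* Set $M=\lceil2/\theta\rceil$ and $N=\lceil(M+2)/\theta\rceil$. Let $0<\kappa<\min\{\theta,N^{-2}\}$ be sufficiently small in terms of $\theta$. Throughout this proof, the constants in $O(\cdot)$ depend only on $\theta$.

*The family.* Let $q=\lceil4^{1/\kappa}\rceil$. Identify $[d]$ with $[k]\times[q]$, and identify a word in $[q]^k$ with its graph, a set of size $k$. At most $2^kq^{k-\kappa k}$ words agree with a given word in more than $\kappa k$ places. Greedy selection therefore finds at least $q^{\kappa k}/2^k\ge2^k$ words with pairwise intersections of size at most $\kappa k$. Let $\mathcal S$ consist of $2^k$ of them.

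Write

$$u_0=x([d])/k,\qquad u_S=x(S)/k,\qquad u_{SS'}=x(S\cap S')/k\le\kappa\quad(S\ne S').$$

Let $\Omega=\{x\in\mathcal X:u_0\le M+1\}$. If $N$ sets had $u_S\ge\theta$, inclusion–exclusion would give $u_0\ge N\theta-N^2\kappa/2>M+1$. So at every point of $\Omega$, fewer than $N$ sets have $u_S\ge\theta$. This proves (a).

*The function.* Fix a smooth nondecreasing $a:\mathbb R\to[0,1]$ that vanishes on $(-\infty,\theta]$ and equals one on $[2\theta,\infty)$. For $u\in[0,1]$, define

$$\ell(u)=\int_0^ua(t-\theta)\,dt,\qquad\psi(u)=\int_0^u\Big(\frac1{1-(1-\theta)\ell(t)}-1\Big)dt.$$

Then $\psi$ vanishes on $[0,2\theta]$, and

$$1\le1+\psi'\le\theta^{-1},\qquad0\le\psi''\le(1-\theta)(1+\psi')^2\le\theta^{-2}.\tag{10}$$

Since $u-3\theta\le\ell(u)\le1$, we also have

$$1+\psi(1)\ge\int_0^1\frac{du}{1-u+4\theta}\ge\ln\frac1{4\theta}.\tag{11}$$

On $\Omega$, let

$$H=u_0+\sum_{S\in\mathcal A}\psi(u_S)-\theta^{-2}\sum_{\{S,S'\}\subseteq\mathcal A}a(u_S)\,a(u_{S'})\,u_{SS'}^2,$$

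where the last sum runs over unordered pairs of distinct sets. This last term is small, but it cancels the excess curvature where peaks overlap. Let $\varphi(h)=1-(1-h/M)_+^M$. Define $G_{\mathcal A}=\varphi(H)$ on $\Omega$, and $G_{\mathcal A}=1$ elsewhere.

At any point of $\Omega$, fewer than $N^2$ pairs contribute to $H$ or its derivatives. Hence $H\ge u_0-O(\kappa^2)$. For small $\kappa$, we get $\varphi(H)=1$ whenever $M+\frac12\le u_0\le M+1$. Thus $G_{\mathcal A}$ is twice continuously differentiable on $\mathcal X$.

*Membership in $\mathcal F$.* It suffices to work on $\Omega$. Write $H_j=k\,\partial_jH$ and $H_{jl}=k^2\partial_j\partial_lH$, and put

$$A_j=1+\sum_{S\in\mathcal A:\,j\in S}\psi'(u_S)\in[1,\,1+N/\theta].$$

When we differentiate the last term of $H$, every term that retains a factor $u_{SS'}$ is $O(\kappa)$. Therefore $H_j=A_j+O(\kappa)$, and for all $j,l$, including $j=l$,

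$$H_{jl}=\sum_{S\in\mathcal A:\,j,l\in S}\psi''(u_S)-2\theta^{-2}\sum_{\{S,S'\}\subseteq\mathcal A:\ j,l\in S\cap S'}a(u_S)a(u_{S'})+O(\kappa).$$

Let $r$ be the number of sets $S\in\mathcal A$ that contain $j$ and $l$ and satisfy $u_S\ge2\theta$. Only these sets contribute to the first sum, and each of them has $a(u_S)=1$. By (10):

- if $r=0$, then $H_{jl}\le O(\kappa)$;
- if $r=1$, then $H_{jl}\le(1-\theta)A_jA_l+O(\kappa)$;
- if $r\ge2$, then $H_{jl}\le\theta^{-2}\big(r-r(r-1)\big)+O(\kappa)\le O(\kappa)$.

For sufficiently small $\kappa$, we conclude that $H_j>0$ and $H_{jl}\le(1-\theta/2)H_jH_l$. Since $H(0)=0$ and $\Omega$ is down-closed, we also have $H\ge0$.

On $[0,\infty)$, the function $\varphi$ satisfies $0\le\varphi\le1$, $0\le\varphi'\le1$ and $\varphi''\le-(1-1/M)\varphi'\le-(1-\theta/2)\varphi'$. Hence

$$k^2\partial_j\partial_lG_{\mathcal A}=\varphi'(H)H_{jl}+\varphi''(H)H_jH_l\le0.$$

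Moreover, $0\le\partial_jG_{\mathcal A}\le H_j/k\le1$ for large $k$. Thus $G_{\mathcal A}\in\mathcal F$.

*Values.* At $x=\mathbf 1_S$ with $S\in\mathcal A$, every other set has $u_{S'}\le\kappa<\theta$, so $H=1+\psi(1)$. Part (b) follows from (11) and $\varphi(h)\ge1-e^{-h}$.

In the situation of (c), $H=u_0\le1$. Since $(1-1/M)^{M-1}\ge1/e$, we get $G_{\mathcal A}(x)\le\varphi(1)\le1-(1-1/M)/e\le1-1/e+\theta$. ∎

### A.10 Proof of Theorem 4

*Proof.* Apply Lemma 6 with $\theta=\eta/14$. Set $\beta=\theta/(3(N+2))$ and $c=\beta^3/8$.

Choose $S^*\in\mathcal S$ uniformly. Given $S^*$, each node independently draws a family $\mathcal A_i$. It contains $S^*$ with probability $1-\beta$ and every other member of $\mathcal S$ with probability $\beta$, independently. Let $F_i=G_{\mathcal A_i}$. By Lemma 6(b),

$$\mathbb E\,\mathrm{OPT}\ge\mathbb EF(\mathbf 1_{S^*})\ge(1-\beta)(1-4\theta)\ge1-5\theta.$$

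Since $n\le2^{k/2}$, Lemma 4(b) applies for large $k$ with $p=1$ and $m=2^k$. Together with Lemma 6(a), it gives

$$\Pr[S^*\in\mathcal L(\hat x)]\le N2^{-k}+\beta\le2\beta.$$

A fresh family drawn given $S^*$ therefore meets $\mathcal L(\hat x)$ with probability at most $(N+2)\beta$. By Lemma 6(c), a fresh input $G$ satisfies

$$\Pr[G(\hat x)>1-1/e+\theta]\le(N+2)\beta.$$

Lemma 4(a), applied given $S^*$, bounds the same probability for $F_i$ by $e(N+2)\beta+\delta\le\theta$. Hence $\mathbb EF(\hat x)\le1-1/e+2\theta$, and

$$\mathbb E\Big[\Big(1-\frac1e+\eta\Big)\mathrm{OPT}-F(\hat x)\Big]\ge\eta-7\theta=\frac\eta2.$$

Some fixed input attains this bound.

Finally, the restriction of each $G_{\mathcal A}$ to $\{0,1\}^d$ is a monotone submodular set function with values in $[0,1]$, and the comparator $S^*$ is a set of size $k$. The same argument therefore proves the discrete statement. ∎
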